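# The Exact Query Complexity of Low-rank Matrix Recovery under Weak Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou, Li and Zhang showed that randomly initialized Riemannian gradient descent solves two population problems of low-rank recovery in $O(\log n+\log\frac1\epsilon)$ iterations, and proposed weak isometry as the property behind this rate. We determine how far the rate can be improved or extended, by any algorithm. Let $K$ be the squared ratio of the two weak isometry constants on positive semidefinite matrices of a fixed rank. For $1<K<5$, we prove that $\Theta(\log n+\log\frac1\epsilon)$ Riemannian gradients are necessary and sufficient. For every $K>5$, the number jumps to $\Theta(n^2)$. The lower bounds are unconditional, use only least squares losses, and hold for adaptive randomized algorithms in exact arithmetic. The main step shows that finding a planted common zero of $O(n)$ Gaussian quadratic forms takes $\Omega(n^3)$ adaptive linear queries, a constant fraction of the size of the input.

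## 1 Introduction

Matrix sensing, matrix completion and phase retrieval all ask for a low-rank matrix given linear measurements. A popular approach is to run a first-order method on the manifold $\mathcal M_r$ of real positive semidefinite (PSD) $n\times n$ matrices of rank $r$:
$$\min_{Z\in\mathcal M_r} f(Z)=\tfrac12|T(Z)-T(X)|^2 .$$
Here $T$ is a linear operator and $X\in\mathcal M_r$ is the ground truth.

Hou, Li and Zhang [10] analyze Riemannian gradient descent from a random start. Under assumptions on the trajectory, they obtain $O(\log n+\log\frac1\epsilon)$ iterations for the first two losses in the example below. They call this rate nearly optimal, and they ask how it is affected when $T$ is only a *weak isometry*. After rescaling, this means
$$\|Z-Z'\|_F^2\le |T(Z)-T(Z')|^2\le K\|Z-Z'\|_F^2\qquad\text{for all } Z,Z'\in\mathcal M_r. \tag{1.1}$$
For every finite $K$, condition (1.1) makes $X$ the unique minimizer.

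**Example.**

1) The loss $F_1(Z)=\frac12\|Z-X\|_F^2$ has $K=1$.
2) For $r=1$, the generalized phase retrieval loss $F_2(Z)=\frac\theta2(\|Z\|_F-\|X\|_F)^2+\|Z-X\|_F^2$ has $K=1+\theta/2$.
3) Gaussian matrix sensing with $Cnr$ measurements has $K$ close to $1$ when $C$ is large.

We count the Riemannian gradients that the best possible algorithm needs on the whole class (1.1).

**Theorem** *(Informal version of Theorem 2.1). If $K>5$, then $\Theta(n^2)$ Riemannian gradients are necessary and sufficient, whether the goal is constant accuracy or exact recovery.*

**Theorem** *(Informal version of Theorems 2.2 and 2.3). If $1<K<5$ and $\epsilon\ge e^{-n}$, then $\Theta(\log n+\log\frac1\epsilon)$ Riemannian gradients are necessary and sufficient for accuracy $\epsilon$.*

Thus neither term of the rate in [10] can be improved on any class with $K>1$. The rate can be attained for all $K<5$. Beyond $5$, no initialization, retraction, step size rule or perturbation comes close to it.

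### 1.1 Comparison and challenges

**Thresholds for particular methods.** Sharp thresholds are known under the restricted isometry property (RIP). For the absence of spurious local minima at rank one the threshold is $\delta_2=1/2$ [18], and McRae and Zhang [15] treat general ranks. For nuclear norm minimization it is $\delta_{2r}=1/\sqrt2$ [5], which was recently extended to the rank-restricted LASSO [19]. RIP of order $2r$ also constrains definite matrices of rank $2r$, so it is stronger than (1.1) and its thresholds are different. The counterexamples in these works defeat one landscape or one estimator. Ours must defeat every algorithm.

**Query lower bounds.** Simchowitz, El Alaoui and Recht [16] proved that PCA needs $\Omega(\log n)$ matrix-vector products. Dereziński, Epperly and Meyer [8] proved the $\log\frac1\epsilon$ dependence for randomized linear system solvers. Theorem 2.3 carries these two phenomena over to matrix sensing, and we borrow from [16] the idea of truncating the likelihood ratio. Kacham and Woodruff [11] study adaptive linear measurements of the unknown matrix, whereas our queries go to the sensing operator. We know of no earlier polynomial query lower bound for least squares recovery with bounded $K$.

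**Exact arithmetic.** Two obstacles are specific to Theorem 2.1. First, $O(n)$ Riemannian gradients always yield an exact linear equation for $X$, so likelihood ratios become singular. Second, (1.1) forces our instances to have many more equations than unknowns. A first-order bound on the information gained then allows geometric growth, and we must exploit a cancellation.

### 1.2 Insights and discussions

**One missing direction.** For $r=1$ and $\|X\|_F=1$, our hard loss is a random approximation of a multiple of
$$F_2(Z)-\langle Z-X,X\rangle^2,\qquad\theta=\tfrac43 .$$
This is the phase retrieval loss with the single direction $X$ deleted from its isometric part. The trace term keeps the ratio at $5$, but $X$ now appears only in a term of degree four in the factor of $Z$. Hiding a vector as a direction of reduced variance is the idea of the negatively spiked Wishart model [2]. It has been used to give conditional hardness for sparse regression [4, 12].

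**The trace decides.** The hard instance has many decoys with the same trace as $X$, whose average has nearly the same measurements as $X$. For $K<5$ no such decoys exist, and trace minimization succeeds. This is why the two bounds meet.

### 1.3 Organization of this paper

Section 2 defines the model and states the results. Section 3 treats the regime above the threshold, and Section 4 the regime below it. Section 5 lists open questions. Appendix A proves the lemmas, and Appendix B collects standard tools.

## 2 Main results

We prove slightly more than stated above, by allowing weak isometry at a rank $s\ge r$.

### 2.1 Preliminaries

**Notations.** The space $\mathbb S^n$ of real symmetric matrices carries the Frobenius inner product, and "standard Gaussian" refers to that inner product. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $E=E_+-E_-$ for the splitting into positive and negative parts. Let $\mathcal D_s$ be the set of symmetric matrices with at most $s$ positive and at most $s$ negative eigenvalues. These are the differences of PSD matrices of rank at most $s$.

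Fix integers $s\ge r\ge1$ and $\ell\ge\max\{r,2\}$, and reals $\kappa\ge2$ and $K\ge1$. Constants may depend on these parameters, and $n$ is large. Set
$$K_*=1+4s/r .$$
Condition (1.1) is the case $s=r$, where $K_*=5$.

**Instances.** An instance is a pair $(T,X)$ such that $X\in\mathcal M_r$ has its nonzero eigenvalues in $[1/\kappa,\kappa]$ and
$$\|E\|_F^2\le|T(E)|^2\le K\|E\|_F^2\qquad\text{for all }E\in\mathcal D_s. \tag{2.1}$$

**The query model.** A *Riemannian query* is a PSD matrix $Z$ of rank at most $\ell$. The answer is $f(Z)$ and the Riemannian gradient $P_{T_Z}\nabla f(Z)$. Knowing this gradient is equivalent to knowing $\nabla f(Z)v$ for all $v$ in the column space of $Z$. A *Euclidean query* is any $Z\in\mathbb S^n$, and its answer is $f(Z)$ and $\nabla f(Z)$.

Algorithms are adaptive, randomized and Borel measurable, with unlimited computation. Let $Q_K(n,\epsilon)$ be the least number of Riemannian queries with which some algorithm, on every instance, outputs $\hat Z\in\mathbb S^n$ with $\|\hat Z-X\|_F\le\epsilon$ with probability at least $2/3$.

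Since $\nabla f$ is affine,
$$\nabla f(aa^\top)v=2\nabla f(aa^\top+vv^\top)v-\nabla f(aa^\top+2vv^\top)v. \tag{2.2}$$
So two queries give $\nabla f(aa^\top)v$ for any $a$ and $v$, including $a=0$. Consequently $2j+2$ queries give $\nabla f(Z)v$ for any $Z$ of rank $j$. The model therefore also covers Burer–Monteiro gradients and Hessian-vector products.

**An embedding.** For $p\le n/r$, define the isometry $J:\mathbb S^p\to\mathbb S^n$ by $J(Y)=r^{-1/2}\operatorname{diag}(Y,\dots,Y,0)$, with $r$ copies of $Y$. For a linear map $\mathcal G$ on $\mathbb S^p$, put
$$T_{\mathcal G}(E)=\big(E-JJ^*E,\ \mathcal G(J^*E)\big).$$
We have $\|E\|_F^2=\|E-JJ^*E\|_F^2+\|J^*E\|_F^2$, and $J^*E$ has rank at most $2rs$ for $E\in\mathcal D_s$. This reduces all our lower bounds to rank one.

### 2.2 Statement of main results

Throughout, $0<\epsilon\le1/10$.

**Main result 1: Quadratic complexity above the threshold.**

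**Theorem 2.1.** *If $K>K_*$, then $cn^2\le Q_K(n,\epsilon)\le Cn^2$. With Euclidean queries the complexity is $\Theta(n)$. In both models the upper bound gives exact recovery almost surely.*

**Main result 2: Logarithmic complexity below the threshold.**

**Theorem 2.2.** *If $K<K_*$, then $Q_K(n,\epsilon)\le C(\log n+\log\frac1\epsilon)$. This is attained, with failure probability $O(1/n)$, by a warm start followed by Riemannian gradient descent with step size $1/K$.*

**Main result 3: Both logarithms are necessary.**

**Theorem 2.3.** *If $K>1$, then $Q_K(n,\epsilon)\ge c(\log n+\min\{\log\frac1\epsilon,n\})$.*

*Remark.* The case $K=1$ must be excluded from Theorem 2.3. There polarization gives $T^*T=\mathrm{Id}$. A query at $VV^\top$, with $V\in\mathbb R^{n\times r}$ Gaussian, reveals $XV$ and hence $X=XV(V^\top XV)^{-1}V^\top X$. Our lower bounds concern the class (2.1), and not the individual losses $F_1$ and $F_2$.

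### 2.3 Sketch of proof

**Reduction to scalar queries.** In the hard instance the unknown part of $T$ is a list of $O(n)$ quadratic forms with a common zero. A Riemannian query reveals $O(n)$ linear functionals of this list.

**A likelihood barrier.** We call the hidden vector *typical* if the queries so far are nearly orthogonal to the planted directions, at a small level $\eta$. An independent vector is atypical with probability $e^{-c\eta n}$. On typical vectors the likelihood ratio is essentially at most $e^{C\eta^{3/2}n}$. For small $\eta$, the hidden vector therefore stays typical.

**Convex warm start.** Below the threshold, a bounded number of Frank–Wolfe steps on a trace-penalized loss reaches the region of local linear convergence. Each step costs $O(\log n)$ queries.

## 3 Hidden zeros of quadratic forms and proof of Theorem 2.1

### 3.1 Key intermediate steps for Theorem 2.1

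The first step identifies the threshold.

**Lemma 3.1.** *Let $P$ be an orthogonal projection of rank $r$ and let $\omega=1+2s/r$. For every $E\in\mathcal D_s$,*
$$\|E\|_F^2\le\tfrac2r(\operatorname{tr}E)^2+\omega\big(\|E\|_F^2-\tfrac1r\langle E,P\rangle^2\big)\le K_*\|E\|_F^2 .$$

The second step hides $P$. Fix an integer $\gamma\ge1$ and $\tau>0$, and let $m=\gamma d$. Draw independently:

- $x$ from the uniform measure $\pi$ on the unit sphere of $\mathbb R^d$;
- $z$ from $N(0,I_d/d)$ conditioned on $|z|\le2$;
- standard Gaussian matrices $H^0_1,\dots,H^0_m\in\mathbb S^{2d}$.

Put $w=(x,\tau z)$, $\tilde x=(x,0)$ and
$$H_i=H_i^0-(w^\top H_i^0w)\,\tilde x\tilde x^\top. \tag{3.1}$$
Then $w^\top H_iw=0$ for all $i$. The small component $\tau z$ will absorb the exact equations that an algorithm learns.

A *scalar query* returns the value of a linear functional of $(H_1,\dots,H_m)$. An output $\hat x\in\mathbb R^d$ *finds* $x$ if $|\langle\hat x,x\rangle|>|\hat x|/2$.

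**Theorem 3.2.** *For every $\gamma$ and every sufficiently small $\tau>0$ there are $\sigma,c>0$ such that, for large $d$, an algorithm making at most $\sigma d^3$ scalar queries finds $x$ with probability at most $e^{-cd}$.*

**Proof of Theorem 2.1.** *Lower bounds.* Let $d=\lfloor n/2r\rfloor$ and $p=2d$. Write $H(Y)=(\langle H_i,Y\rangle)_{i\le m}$ and set
$$T_0(E)=\Big(\sqrt{2/r}\,\operatorname{tr}E,\ \sqrt\omega\,T_{H/\sqrt m}(E)\Big),\qquad X=\sqrt r\,J\big(ww^\top/|w|^2\big).$$
Then $X$ is a projection of rank $r$, and $T_0(X)=(\sqrt{2r},0,0)$ is deterministic.

By (3.1), $H(Y)=H^0(Y-(\tilde x^\top Y\tilde x)ww^\top)$, and $\|ww^\top-\tilde x\tilde x^\top\|_F\le4\tau$. Given $\Delta>0$, take $\gamma$ large and then $\tau$ small. By Lemma B.1, with probability $1-o(1)$ every $Y$ of rank at most $2rs$ satisfies
$$\Big|\tfrac1m|H(Y)|^2-\|Y\|_F^2+(\tilde x^\top Y\tilde x)^2\Big|\le\Delta\|Y\|_F^2 .$$
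On $\mathcal D_s$, the quantity $|T_0(E)|^2$ is therefore within $\omega\Delta\|E\|_F^2$ of the form in Lemma 3.1, with $P=\sqrt rJ(\tilde x\tilde x^\top)$. For small $\Delta$, the operator $T=T_0/\sqrt{1-\omega\Delta}$ satisfies (2.1).

To answer a query $Z$, we obtain $u=H(J^*Z)$ with $m$ scalar queries. This determines $f(Z)$. The only unknown term of $\nabla f(Z)$ is a fixed multiple of $J(\sum_iu_iH_i)$. Applying it to the column space of $Z$ takes at most $n\ell$ scalar queries, and reading all of it takes at most $n^2$.

If $\|\hat Z-X\|_F\le1/10$, then the leading eigenvector of the top left $d\times d$ block of $\hat Z$ finds $x$. Theorem 3.2 now gives $\Omega(n^2)$ Riemannian queries and $\Omega(n)$ Euclidean queries.

*Upper bounds.* Let $k=nr+1$ and draw Gaussian vectors $a_1,\dots,a_k\in\mathbb R^n$. The gradients at $0$ and at the $a_ja_j^\top$ give $T^*T(X)$ and $T^*T(a_ja_j^\top)$. They cost $k+1$ Euclidean queries, or $2n(k+1)$ Riemannian queries by (2.2). We can then test, for any $F\in\mathbb R^{n\times r}$, the equations
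$$a_j^\top\, T^*T(FF^\top-X)\,a_j=0,\qquad j\le k.$$
If $FF^\top\ne X$, the middle matrix is nonzero by (2.1), so each equation confines $a_j$ to a set of dimension at most $n-1$. The semialgebraic set of such solutions $(F,a_1,\dots,a_k)$ has dimension at most $nr+k(n-1)<kn$. Its projection to the $a_j$ is a null set. So almost surely every solution has $FF^\top=X$. ∎

### 3.2 The likelihood ratio of adaptive queries

We regard $G\in(\mathbb S^d)^m$ as a linear map $\mathbb S^d\to\mathbb R^m$. Write $G(a,b)=(a^\top G_ib)_{i\le m}$ and $\|G\|_{\rm inj}=\max_{|a|=|b|=1}|G(a,b)|$.

Let $G^0$ be standard Gaussian, and let $(x,y)$ be a random pair independent of $G^0$, with $x\sim\pi$ and $y\in\mathbb R^m$. For $\lambda\in[0,1]$ and $\beta=1-\lambda$, let $\mathbb P_\lambda$ be the model in which the algorithm queries
$$G_i=G_i^0+\big(\beta y_i-(1-\sqrt\lambda)\,x^\top G_i^0x\big)xx^\top .$$
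Under $\mathbb P_0$ we have $G(x,x)=y$. Under $\mathbb Q:=\mathbb P_1$, the tuple $G$ is independent of $(x,y)$.

Consider a deterministic algorithm. By Gram–Schmidt we may take its queries to be $\langle W_j,G\rangle$, with $W_1,W_2,\dots$ orthonormal. Let $\mathcal F_t$ be generated by the first $t$ answers, so that $W_{t+1}$ is $\mathcal F_t$-measurable. Define
$$\hat G=\sum_{j\le t}\langle W_j,G\rangle W_j,\qquad h=\hat G(x,x),\qquad A=\sum_{j\le t}W_j(x,x)W_j(x,x)^\top .$$
Under $\mathbb Q$, Gaussian conditioning shows inductively that the answers are independent $N(0,1)$ variables. It also shows that, given $\mathcal F_t$, the tuple $G$ is Gaussian with mean $\hat G$ and covariance $\mathrm{Id}-\sum_{j\le t}W_j\otimes W_j$. In particular $G(x,x)$ is conditionally $N(h,I-A)$.

**Lemma 3.3.**

1) *Suppose a bound on the probability of finding $x$ holds under $\mathbb P_\lambda$ for all $\lambda\in(0,\frac12]$ and all algorithms with $q$ queries. Then it holds under $\mathbb P_0$. The same is true for queries of the form $v\mapsto(G_iv)_{i\le m}$.*

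2) *For $\lambda>0$, given $(x,y)$, the density of $\mathbb P_\lambda$ with respect to $\mathbb Q$ on $\mathcal F_t$ is*
$$L_t=(\det\Gamma)^{-1/2}\exp\Big(-\tfrac\beta2(h-y)^\top\Gamma^{-1}(h-y)+\tfrac\beta2|y|^2\Big),\qquad\Gamma=I-\beta A .$$

To apply this to (3.1), write $H_i^0=\begin{pmatrix}G_i^0&G_i'\\G_i'^\top&G_i''\end{pmatrix}$. We reveal $G'$ and $G''$ for free and condition on them. The top left blocks of the $H_i$ then follow $\mathbb P_0$ with
$$y=-2\tau G'(x,z)-\tau^2G''(z,z).$$
By Lemma B.2, outside an event of probability $Ce^{-d}$,
$$\|G'\|_{\rm inj},\ \|G''\|_{\rm inj}\le C_0\sqrt d,\qquad\Big\|\sum_iu_iG_i''\Big\|_F\ge\tfrac d2|u|\quad\text{for all }u\in\mathbb R^m. \tag{3.2}$$
We assume (3.2) from now on, with $C_0\ge1$.

### 3.3 Technical lemmas

In the rest of this section and in the proofs of its lemmas, $c$ and $C$ depend only on $\gamma$. We take $\eta\le1/16$, then $\tau\le\eta^2$, then $\sigma$ small in terms of $\gamma,\eta,\tau$, and finally $d$ large. Always $t\le\sigma d^3$ and $\lambda\in(0,\frac12]$.

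Let $\bar A=\int A\,d\pi(x)$, with the $W_j$ held fixed. Let $U\subset\mathbb R^m$ be spanned by the eigenvectors of $\bar A$ with eigenvalue above $\sqrt\sigma$. These are the combinations of forms that have been read substantially. Subscripts $1$ and $2$ refer to $U$ and $U^\perp$. Define the typical set and the statistic
$$\mathcal A_t=\{x:\operatorname{tr}A\le\eta d,\ \|A_{22}\|\le\eta\},\qquad\Psi=\operatorname{tr}A-|h_2|^2 .$$
The set $\mathcal A_t$ depends only on $W_1,\dots,W_t$.

**Lemma 3.4 (Most vectors are typical).** *For any orthonormal $W_1,\dots,W_t$, we have $\dim U\le3\sqrt\sigma d$ and $\pi(\mathcal A_t^c)\le4e^{-c\eta d}$.*

**Lemma 3.5 (Averaging removes the singularity).** *If $x\in\mathcal A_t$, then $\mathbb E_zL_t\le\exp(\frac12\Psi_++C\eta^2d)$.*

**Lemma 3.6 (Cancellation).** *$\mathbb Q(\Psi>C\eta^{3/2}d)\le Ce^{-\eta d}$.*

*Remark.* On $\mathcal A_t$ we trivially have $\Psi\le\eta d$, but this is too weak to compete with the small constant $c$ in Lemma 3.4. The exponent $3/2$ in Lemma 3.6 is what closes the argument.

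### 3.4 Proof of Theorem 3.2

By fixing the random seed and using Lemma 3.3, it suffices to treat a deterministic algorithm under $\mathbb P_\lambda$. Let $\mathcal B$ be an $\mathcal F_t$-measurable set of vectors with $\pi(\mathcal B)\le4e^{-c\eta d}$. Under $\mathbb Q$, the vector $x$ is independent of $\mathcal F_t$. Apply Lemma 3.5, and split according to whether $\Psi\le C\eta^{3/2}d$. Lemma 3.6 and the bound $\Psi\le\eta d$ on $\mathcal A_t$ give
$$\mathbb P_\lambda(x\in\mathcal A_t\cap\mathcal B)\le e^{C\eta^2d}\Big(4e^{C\eta^{3/2}d-c\eta d}+Ce^{\eta d/2-\eta d}\Big).$$
Fix $\eta$, depending only on $\gamma$, so that the right side is at most $e^{-c'd}$ for some $c'>0$.

Let $q=\lfloor\sigma d^3\rfloor$. For $t<q$, take $\mathcal B=\mathcal A_{t+1}^c$, which is allowed by Lemma 3.4. For $t=q$, take $\mathcal B$ to be the set of vectors found by the output, which has measure at most $2e^{-d/8}$. Since $\mathcal A_0$ is the whole sphere, the algorithm finds $x$ with probability at most $(q+1)e^{-c'd}$. ∎

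## 4 Proofs of Theorem 2.2 and Theorem 2.3

### 4.1 Stability tool for weak isometry

The next lemma is the counterpart of Lemma 3.1. Its proof adapts the polytope decomposition of Cai and Zhang [5] to the PSD cone.

**Lemma 4.1.** *Suppose (2.1) holds with $K<K_*$. If $E\in\mathbb S^n$ has at most $r$ negative eigenvalues, then $\|E\|_F\le C\big(|T(E)|+(\operatorname{tr}E)_+\big)$.*

### 4.2 Proof of Theorem 2.2

*Warm start.* We use Hazan's version [9] of the Frank–Wolfe method. Let $\mu\in(0,1)$ be a small constant, let $b=r\kappa$, and put
$$F(Z)=f(Z)+\mu\operatorname{tr}Z,\qquad\mathcal C=\{Z\succeq0:\operatorname{tr}Z\le b\}.$$
Then $X\in\mathcal C$. On $\mathcal C$, the triangle inequality gives $|T(Z)|\le\sqrt Kb$, and hence $\|\nabla F(Z)\|\le2Kb+1$.

Start at $Z=0$. At each step, run the power method on the PSD matrix $(2Kb+1)I-\nabla F(Z)$ from a Gaussian vector. For any fixed relative error in the Rayleigh quotient, $O(\log n)$ products suffice with probability $1-1/n$ [13]. Let $v$ be the resulting unit vector. The better of $S=0$ and $S=bvv^\top$ then satisfies $\langle\nabla F(Z),S-X\rangle\le\mu^2/2$.

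Set $Z'=Z+\alpha(S-Z)$ with $\alpha=\mu^2/(8Kb^2)$. Convexity of $F$ and the bound $|T(S-Z)|^2\le4Kb^2$ give
$$F(Z')-F(X)\le(1-\alpha)\big(F(Z)-F(X)\big)+\tfrac34\alpha\mu^2 .$$
After $O(1)$ steps, $F(Z)\le F(X)+\mu^2$. All iterates have rank $O(1)$, so by (2.2) the total cost is $O(\log n)$ queries.

The error $E=Z-X$ now satisfies $\frac12|T(E)|^2+\mu\operatorname{tr}E\le\mu^2$. Thus $\operatorname{tr}E\le\mu$ and $|T(E)|^2\le2\mu^2+2\mu b$. Lemma 4.1 gives $\|E\|_F\le C\sqrt\mu$. Truncating $Z$ to rank $r$ at most doubles the error. For small $\mu$, we obtain a point of $\mathcal M_r$ within any prescribed constant distance of $X$.

*Local convergence.* This part is standard; compare [17]. Let $Z\in\mathcal M_r$ be close to $X$, and split $E=Z-X$ into its tangent and normal parts $E_T$ and $E_N$. If $P^\perp$ projects onto $\ker Z$, then
$$E_N=-P^\perp XP^\perp=-P^\perp EX^\dagger EP^\perp,$$
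so $E_N\in\mathcal D_r$ and $\|E_N\|_F\le\kappa\|E\|_F^2$.

Tangent vectors have the form $VM^\top+MV^\top$ with $V,M\in\mathbb R^{n\times r}$, so they lie in $\mathcal D_r$. Hence $P_{T_Z}T^*T$ has spectrum in $[1,K]$ on the tangent space, and $\|P_{T_Z}T^*TE_N\|_F\le K\|E_N\|_F$. The point $Y=Z-\frac1KP_{T_Z}\nabla f(Z)$ therefore satisfies
$$\|Y-X\|_F\le(1-\tfrac1K)\|E\|_F+2\kappa\|E\|_F^2 .$$
In block form with respect to the range and kernel of $Z$, we have $Y_{22}=0$, $Y_{11}\succeq I/(2\kappa)$ and $\|Y_{21}\|_F\le C\|E\|_F$. Filling the zero block with $Y_{21}Y_{11}^{-1}Y_{12}$ gives a matrix of rank $r$. So the best rank-$r$ approximation of $Y$ is within $C\|E\|_F^2$ of $Y$. It is close to $X$, and therefore lies in $\mathcal M_r$. Each query thus contracts the error by the factor $1-\frac1{2K}$. ∎

### 4.3 Proof of Theorem 2.3

Let $p=d=\lfloor n/r\rfloor$. Both instances have $X=\sqrt rJ(xx^\top)$, and $T$ is a fixed multiple of $T_{\mathcal G}$. Given a query $Z$, cut each vector in a basis of its column space into $r$ blocks of length $d$, ignoring leftover coordinates. We call these at most $r\ell$ vectors the *pieces* of $Z$. Their span contains the range of $J^*Z$.

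*The term $\log n$.* Let $x\sim\pi$ and $\mathcal G=G/\sqrt m$, where $G$ is standard Gaussian and $m=\gamma d$. For $r=1$ this is Gaussian matrix sensing. For large $\gamma$, Lemma B.1 gives (2.1) with probability $1-o(1)$.

The vector $y=G(x,x)$ is standard Gaussian and independent of $x$. We reveal it, condition on it, and assume $|y|^2\le2m$. Then $G$ follows $\mathbb P_0$. A Riemannian query can be answered from $(G_iv)_{i\le m}$, with $v$ ranging over its pieces. It suffices to bound the number of such vector queries, and by Lemma 3.3 we may work under $\mathbb P_\lambda$.

Take the vectors $v_1,v_2,\dots$ orthonormal, with the output $\hat x$ included as a last query. Put $\xi_j=\sum_{i\le j}\langle v_i,x\rangle^2$. After $j$ vectors, $A=aI$ with $a=1-(1-\xi_j)^2\le2\xi_j$. If $\xi_j\le1/4$, Lemma 3.3 gives
$$L\le\exp(ma+\beta\langle h,y\rangle).$$
Under $\mathbb Q$, the variable $\exp(2\beta\langle h,y\rangle-2\beta^2a|y|^2)$ is an exponential martingale with mean one. Hence $\mathbb E_{\mathbb Q}[L^2\mathbf 1_{\xi_j\le\theta}]\le e^{12m\theta}$ for $\theta\le1/4$. Also $\mathbb Q(\langle v_{j+1},x\rangle^2>u)\le2e^{-du/2}$.

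Let $\theta_j=(24\gamma+5)^j/\sqrt d$. As long as $\theta_j\le1/4$, the Cauchy–Schwarz inequality gives
$$\mathbb P_\lambda(\xi_j\le\theta_j,\ \xi_{j+1}>\theta_{j+1})\le\sqrt2\,e^{6m\theta_j-d(\theta_{j+1}-\theta_j)/4}\le\sqrt2\,e^{-\sqrt d}.$$
Finding $x$ requires $\xi_j>1/4$, which therefore takes $\Omega(\log n)$ queries.

*The term $\log\frac1\epsilon$.* Let $W\in\mathbb S^d$ be standard Gaussian, and put
$$R=I+\delta W/\sqrt d,\qquad x=R^{-1}e_1,\qquad\mathcal G(Y)=RYR .$$
With probability $1-o(1)$ we have $\|R-I\|\le2\delta$. For a small constant $\delta\le1/10$, this gives (2.1) and $|x|^2\in[\frac12,2]$. Since $\mathcal G(xx^\top)=e_1e_1^\top$, a Riemannian query can be answered from $Re_1$ and from $Rv$ and $R^2v$ for its pieces $v$.

Let $V_j$ be the span of the first $j$ vectors multiplied by $R$, again taken orthonormal, and put $\rho_j=\operatorname{dist}(e_1,RV_j)$. Let $v$ be the next vector and let $\mathcal N=(V_{j+1}+RV_j+\mathbb Re_1)^\perp$. For $j\le d/4-1$, we have $\dim\mathcal N\ge d/2$. Given the past, $P_{\mathcal N}Wv$ is a centered Gaussian with covariance $\frac12P_{\mathcal N}$. So $|P_{\mathcal N}Rv|\ge\delta/4$ with probability $1-e^{-cd}$, and then
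$$\rho_{j+1}\ge\min_{a\in\mathbb R}\max\{\delta|a|/4,\ \rho_j-2|a|\}\ge\delta\rho_j/9 .$$
Thus $\rho_j\ge(\delta/9)^j$ for all $j\le d/4$, with probability $1-o(1)$.

Suppose $\|\hat Z-X\|_F\le\epsilon$. The best rank-one approximation of the top left block of $\hat Z$ is within $2\epsilon$ of $xx^\top$, so its range passes within $3\epsilon$ of $x$. Using that direction as a last query gives $\rho_j\le6\epsilon$. This forces at least $c\min\{\log\frac1\epsilon,n\}-C$ queries. Together with the first part, this proves the theorem. ∎

## 5 Conclusion and future work

For least squares recovery on the PSD manifold, the rate $\log n+\log\frac1\epsilon$ is optimal and attainable when the weak isometry ratio lies strictly between $1$ and $5$. Above $5$, no algorithm improves by more than a constant factor on collecting one linear equation for each degree of freedom of $X$.

Several questions remain open. We have not settled the endpoint $K=K_*$, the dependence of the constants on $r$, or the complex case. For $r=1$ our upper bounds use queries of rank two, and we do not know whether queries of rank one suffice. Finally, Theorem 2.1 counts only queries, and its matching algorithm is not claimed to run in polynomial time.

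## Appendix A Proofs

### A.1 Proof of Lemma 3.1

Put $\rho=s/r$, $a=\langle E,P\rangle/\sqrt r$ and $b=\operatorname{tr}E/\sqrt r$. The form equals $2b^2+\omega\|E\|_F^2-\omega a^2$. Since $|\operatorname{tr}E|\le\max\{\operatorname{tr}E_+,\operatorname{tr}E_-\}\le\sqrt s\|E\|_F$, it is at most $(2\rho+\omega)\|E\|_F^2=K_*\|E\|_F^2$.

For the lower bound, replace $E$ by $-E$ if necessary so that $a\ge0$. Then
$$\omega a-b=r^{-1/2}\langle E,\,2\rho P-(I-P)\rangle\le2\rho\|E_+\|_F+\sqrt\rho\|E_-\|_F\le\sqrt{4\rho^2+\rho}\,\|E\|_F .$$
By the Cauchy–Schwarz inequality,
$$\omega^2a^2\le\Big(\frac{4\rho^2+\rho}{2\rho}+\frac12\Big)\big(2\rho\|E\|_F^2+2b^2\big)=\omega\big(2\rho\|E\|_F^2+2b^2\big).$$
So the form is at least $(\omega-2\rho)\|E\|_F^2=\|E\|_F^2$. ∎

### A.2 Proof of Lemma 3.3

1) A deterministic algorithm is a finite list of Borel maps, each taking the past answers to the next query or to the output. By Lusin's theorem, applied to the laws of the answers under $\mathbb P_0$, we can replace them by continuous maps while changing the run with arbitrarily small probability. The new queries need not be orthonormal. The new output is a continuous function of $G$, and $G$ is continuous in $\lambda$. Finding $x$ is an open condition, so Fatou's lemma bounds its probability under $\mathbb P_0$ by the lower limit of its probabilities under $\mathbb P_\lambda$.

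2) The two models differ only in the coordinates $G(x,x)$, which have laws $N(\beta y,\lambda I)$ and $N(0,I)$. The density ratio is
$$\lambda^{-m/2}\exp\Big(-\tfrac\beta{2\lambda}|G(x,x)-y|^2+\tfrac\beta2|y|^2\Big).$$
Integrate this against $G(x,x)\sim N(h,I-A)$, and use $\lambda I+\beta(I-A)=\Gamma$. ∎

### A.3 Proof of Lemma 3.4

Let $\Omega=\sum_{j\le t}W_j^*W_j$, an operator on $\mathbb S^d$. Orthonormality and Bessel's inequality give
$$0\preceq\Omega\preceq m\,\mathrm{Id},\qquad\operatorname{tr}\Omega=t. \tag{A.1}$$
We have $\operatorname{tr}A=\langle\Omega(xx^\top),xx^\top\rangle$. The fourth moments of the sphere give
$$\operatorname{tr}\bar A=\frac{2t+\langle\Omega I,I\rangle}{d(d+2)}\le2\sigma d+\gamma\le3\sigma d,$$
which bounds $\dim U$.

For a symmetric 3-tensor $S$, whose partial trace satisfies $|\operatorname{Tr}S|^2\le d\|S\|_F^2$, we have
$$\int\langle S,x^{\otimes3}\rangle^2d\pi=\frac{6\|S\|_F^2+9|\operatorname{Tr}S|^2}{d(d+2)(d+4)}\le\frac{15\|S\|_F^2}{d^2}.$$
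The Poincaré inequality $\operatorname{Var}_\pi\phi\le\frac1{d-1}\int|\nabla\phi|^2d\pi$ then gives $\operatorname{Var}_\pi\langle D,x^{\otimes4}\rangle\le C\|D\|_F^2/d^3$ for every 4-tensor $D$.

The entry $A_{ii'}$ has this form with $D=\sum_jW_{j,i}\otimes W_{j,i'}$. The squared norms of these tensors sum to $\|\sum_jW_j\otimes W_j\|_F^2=t$. Hence $\int\|A-\bar A\|_F^2\,d\pi\le C\sigma$, and so $\int\|A_{22}\|\,d\pi\le C\sqrt\sigma$.

By (A.1), the function $(\operatorname{tr}A)^{1/2}$ is $2\sqrt m$-Lipschitz in $x$. The function $\|A_{22}\|^{1/2}$ is the maximum, over unit $u\perp U$, of the length of the projection of $u\otimes xx^\top$ onto the span of the $W_j$. It is therefore $2$-Lipschitz. For small $\sigma$, their means are at most $\frac12\sqrt{\eta d}$ and $\frac12\sqrt\eta$. Concentration on the sphere [7] completes the proof. ∎

### A.4 Proof of Lemma 3.5

Let $k=\dim U$, $S=\Gamma_{11}-\Gamma_{12}\Gamma_{22}^{-1}\Gamma_{21}$ and $\Lambda v=v_1-\Gamma_{12}\Gamma_{22}^{-1}v_2$. None of these depends on $z$. With $v=h-y$, the Schur complement formula gives $L_t=L'L''$, where
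$$L'=(\det\Gamma_{22})^{-1/2}e^{-\frac\beta2v_2^\top\Gamma_{22}^{-1}v_2+\frac\beta2|y|^2},\qquad L''=(\det S)^{-1/2}e^{-\frac\beta2(\Lambda v)^\top S^{-1}\Lambda v}.$$

*The regular factor.* On $\mathcal A_t$ we have $-\log\det\Gamma_{22}\le\beta\operatorname{tr}A+\eta^2d$. Also $\Gamma_{22}^{-1}\succeq I$ and $|v_2|^2\ge(1-\tau)|h_2|^2-|y|^2/\tau$. By (3.2) and $|z|\le2$, we have $|y|^2\le C\tau^2d$. Therefore
$$L'\le\exp\big(\tfrac12\Psi_++\eta^2d+C\tau d\big).$$

*The singular factor.* The factor $L''$ is $(2\pi/\beta)^{k/2}$ times a probability density on $\mathbb R^k$, evaluated at $\Lambda h-\Lambda y$. Drop the conditioning on $|z|\le2$, at the cost of a factor $2$. Then $\mathbb E_zL''$ is at most $2(2\pi/\beta)^{k/2}$ times the supremum of the density of $\Lambda y$.

For $u\in\mathbb R^m$, the function $\langle u,y\rangle$ is a quadratic polynomial in $z$ with quadratic part $-\tau^2z^\top(\sum_iu_iG_i'')z$. Let $\mu_j$ be the eigenvalues of $\sum_iu_iG_i''$. By (3.2), $\mu_j^2\le C_0^2d|u|^2$ and $\sum_j\mu_j^2\ge d^2|u|^2/4$. The Gaussian integral and the concavity of $\log(1+\cdot)$ give
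$$\big|\mathbb E_ze^{i\langle u,y\rangle}\big|\le\prod_j\big(1+4\tau^4\mu_j^2/d^2\big)^{-1/4}\le\big(1+\tau^4|u|^2/d\big)^{-c_0d},\qquad c_0=\frac1{16C_0^2}.$$
We have $|\Lambda^\top\zeta|\ge|\zeta|$, and $k\le c_0d$ for small $\sigma$. By Fourier inversion, the density of $\Lambda y$ is at most
$$\int_{\mathbb R^k}\big(1+\tau^4|\zeta|^2/d\big)^{-c_0d}d\zeta\le(C/\tau^2)^k .$$
For the last inequality, integrate one coordinate at a time. Each integration costs a factor $C/\tau^2$ and lowers the exponent by $\frac12$, so the exponent stays at least $c_0d/2$.

Since $\tau\le\eta^2$ and $k\le3\sqrt\sigma d$, the lemma follows for small $\sigma$. ∎

### A.5 Proof of Lemma 3.6

We work under $\mathbb Q$.

*Step 1: bounds on the revealed part.* The conditional law of $G$ gives $\hat G=\mathbb E[G\mid\mathcal F_t]$ and
$$M:=\sum_i\hat G_i^2-\sum_{i,j}W_{j,i}^2=\mathbb E\Big[\sum_i(G_i^2-\mathbb EG_i^2)\,\Big|\,\mathcal F_t\Big].$$
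Moreover $\|\hat G\|_F^2$ has law $\chi^2_t$. By Lemma B.2, Jensen's inequality and Markov's inequality, outside an event of probability $Ce^{-d}$,
$$\|\hat G\|_{\rm inj}\le C\sqrt d,\qquad\|M\|\le Cd^{3/2},\qquad\|\hat G\|_F^2\le2\sigma d^3 .$$
Fix such a sequence of answers. The vector $x$ is still uniform.

At most $2\sqrt\sigma d$ singular values of $\hat G:\mathbb S^d\to\mathbb R^m$ exceed $\sigma^{1/4}d$. Let $\Pi$ project onto the orthogonal complement of $U$ and of the corresponding left singular vectors, and put $B=\Pi\hat G$. Then $\Pi$ has corank at most $5\sqrt\sigma d$, and
$$\|B\|\le\sigma^{1/4}d,\qquad\|B\|_{\rm inj}\le C\sqrt d,\qquad\|B\|_F\le\sqrt{2\sigma}\,d^{3/2}.$$
Since $|h_2|\ge|\Pi h|$,
$$\Psi\le\phi(x):=\langle D,x^{\otimes4}\rangle,\qquad D=\sum_{i,j}W_{j,i}\otimes W_{j,i}-\sum_iB_i\otimes B_i .$$

*Step 2: partition norms of $D$.* These are defined in Lemma B.3. The first sum in $D$ is the tensor of $\Omega$. By (A.1), its four-block norm is at most $m$. Its Frobenius norm, which dominates all its partition norms, is at most $\sqrt{mt}\le C\sqrt\sigma d^2$.

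For the second sum we have the following bounds.

- The one-block norm is at most $\|B\|\|B\|_F$.
- The norm for $\{1,2\}\{3,4\}$ is $\|B\|^2$.
- The norm for $\{1\}\{2,3,4\}$, and for each partition of that shape, is $\max_{|e|=1}\|\sum_iB_ie\otimes B_i\|_F\le\|B\|_{\rm inj}\|B\|_F$.
- The norms for $\{1,3\}\{2,4\}$ and $\{1,4\}\{2,3\}$ are also at most $\|B\|_{\rm inj}\|B\|_F$. To see this, take singular value decompositions $\sum_ka_ku_kv_k^\top$ and $\sum_lb_lu_l'v_l'^\top$ of the two test matrices. The pairing is $\sum_{k,l}a_kb_lN_{kl}$ with $N_{kl}=\langle B(u_k,u_l'),B(v_k,v_l')\rangle$, and $\|N\|_F\le\|B\|_{\rm inj}\|B\|_F$.
- The four-block norm is at most $\|B\|_{\rm inj}^2$.

A three-block norm of any 4-tensor is at most $\sqrt d$ times its four-block norm. Thus the norms of $D$ with one, two, three and four blocks are at most
$$C\sqrt\sigma\,d^{5/2},\qquad C\sqrt\sigma\,d^2,\qquad Cd^{3/2},\qquad Cd. \tag{A.2}$$

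*Step 3: partial traces of $D$.* There are two:
$$D'=-M+\Big(\sum_i\hat G_i^2-\sum_iB_i^2\Big),\qquad D''=\Omega(I)-B^*B(I).$$
At a unit vector $e$, the quadratic form of the bracket is $\|(I-\Pi)\hat G(e,\cdot)\|_F^2\le5\sqrt\sigma d\,\|\hat G\|_{\rm inj}^2$. Also $|e^\top D''e|\le m\sqrt d+\sqrt d\,\|B\|\|B\|_{\rm inj}$. Hence, for large $d$,
$$\|D'\|+\|D''\|\le C\sigma^{1/4}d^2. \tag{A.3}$$

*Step 4: concentration.* Write $x=g/|g|$ with $g$ standard Gaussian. The expected derivatives of $\phi$ of odd order vanish. The tensor $\nabla^4\phi$ is the sum of the $24$ permutations of $D$. The matrix $\mathbb E\nabla^2\phi(g)$ is a fixed linear combination of $D'$ and $D''$, and $\mathbb E\phi(g)=2\operatorname{tr}D'+\operatorname{tr}D''$.

Lemma B.3 with $p=\eta d$, together with (A.2) and (A.3), gives
$$\|\phi(g)\|_{L^p}\le C\big(\sigma^{1/4}d^3+p^{3/2}d^{3/2}+p^2d\big)\le C\eta^{3/2}d^3$$
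when $\sigma\le\eta^6$. By Markov's inequality, $\phi(g)\le C\eta^{3/2}d^3$ outside an event of probability $e^{-\eta d}$. Finally $\phi(x)=\phi(g)/|g|^4$, and $|g|^2\ge d/2$ outside an event of probability $e^{-d/16}$. ∎

### A.6 Proof of Lemma 4.1

If $E_+=0$, use (2.1). Otherwise put $\theta=\operatorname{tr}E_+/s$. Split $E_+=P_1+P_2$, where $P_1$ carries the eigenvalues larger than $\theta$. It has rank $j<s$. The eigenvalues of $P_2$ lie in $[0,\theta]$ and sum to at most $(s-j)\theta$.

The polytope $\{a\in[0,1]^n:\sum_ia_i\le s-j\}$ has $0$–$1$ vertices. So $P_2=\mathbb EB$, where $B$ is $\theta$ times a random projection of rank at most $s-j$ inside the range of $P_2$. In particular $\|B\|_F^2\le s\theta^2$.

Let $N=E_--P_1$. The matrices $N$, $B$ and $N-B/2$ lie in $\mathcal D_s$, and $\langle N,B\rangle=0$. By (2.1),
$$\|N\|_F^2+\tfrac14\|B\|_F^2\le|T(N-B/2)|^2\le|T(N)|^2-\langle T(N),T(B)\rangle+\tfrac K4\|B\|_F^2 .$$
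Take expectations and use $\mathbb EB=N+E$. The terms $|T(N)|^2$ cancel, leaving
$$\|N\|_F^2\le\sqrt K\,\|N\|_F|T(E)|+\tfrac{K-1}{4s}(\operatorname{tr}E_+)^2 .$$
Therefore
$$\operatorname{tr}E_-\le\sqrt r\,\|N\|_F\le\sqrt{rK}\,|T(E)|+\varrho\operatorname{tr}E_+,\qquad\varrho^2=\frac{(K-1)r}{4s}<1 .$$
The lemma follows from $\operatorname{tr}E_+=\operatorname{tr}E_-+\operatorname{tr}E$ and $\|E\|_F\le\operatorname{tr}E_++\operatorname{tr}E_-$. ∎

## Appendix B Auxiliary lemmas

**Lemma B.1** (Gaussian RIP, [6]). *For every $\Delta>0$ and every rank $k$ there is a constant $C$ with the following property. If $m\ge Cp$ and $G\in(\mathbb S^p)^m$ is standard Gaussian, then with probability $1-o(1)$ as $p\to\infty$, every $Y\in\mathbb S^p$ of rank at most $k$ satisfies $\big|\frac1m|G(Y)|^2-\|Y\|_F^2\big|\le\Delta\|Y\|_F^2$.*

**Lemma B.2.** *Let $m=\gamma d$ and let $G\in(\mathbb S^d)^m$ be standard Gaussian. The random variables*
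$$\|G\|_{\rm inj},\qquad\Big\|\sum_i(G_i^2-\mathbb EG_i^2)\Big\|,\qquad\Big\|GG^*-\tfrac{d(d+1)}2I\Big\|$$
*have $L^d$ norms at most $C\sqrt d$, $Cd^{3/2}$ and $Cd^{3/2}$, respectively. The first bound also holds for the off-diagonal blocks $G'$.*

*Proof.* Up to a constant factor, each norm is a maximum over a net of $e^{Cd}$ test vectors. Taking such a maximum costs a factor $e^C$ in $L^d$. For fixed test vectors, the first quantity is a Gaussian of variance at most one. The other two are centered sums of $O(d^2)$ independent $\chi_1^2$ variables with weights at most one, and Bernstein's inequality [3] applies. ∎

**Lemma B.3** (Gaussian polynomials, [1], building on [14]). *For a $k$-tensor $D$ and a partition $\mathcal J$ of $\{1,\dots,k\}$, let $\|D\|_{\mathcal J}$ be the maximum of $\langle D,\bigotimes_{I\in\mathcal J}Y_I\rangle$, where each $Y_I$ is a tensor of unit Frobenius norm in the indices $I$. If $\phi$ is a polynomial of degree at most four, $g$ is a standard Gaussian vector and $p\ge2$, then*
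$$\|\phi(g)-\mathbb E\phi(g)\|_{L^p}\le C\sum_{k=1}^4\sum_{\mathcal J}p^{|\mathcal J|/2}\,\|\mathbb E\nabla^k\phi(g)\|_{\mathcal J},$$
*where $|\mathcal J|$ is the number of blocks and $C$ is an absolute constant.*
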